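\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\ageA}{\Delta_{\text{ALOHA}}}
\newcommand{\ageS}{\Delta_{\text{SF}}}

\begin{document}
\title{Symmetric Updating Over Unreliable Multiaccess Channels: A Short Proof of the Factor $2e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors that report to a common sink over unreliable wireless links can either follow a schedule or contend at random. Kaul and Yates compared the two options when all nodes must have the same age of information (AoI). For $M\ge2$ nodes whose decoding probabilities are positive and within a factor $\rho$ of each other, they bounded the ratio of the AoI of optimally tuned slotted ALOHA to that of a round-robin schedule in which each node transmits until it succeeds. For fixed $\rho$, their bounds tend to $2e$ as $M$ grows.

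We give a short proof of their theorem under the same assumptions. It rests on the inequality $1+u\le e^u$ and needs no information about the optimal attempt probabilities. It also sharpens both bounds: the ratio is less than $2e$ and at least $2e/(1+\epsilon_M)$, where $\epsilon_M=(1+2\rho)/(M-1)$.
\end{abstract}

\section{Introduction}
A system that monitors patients, buildings or the environment acts on the latest readings it has received. These often come from many small devices (\emph{nodes}) that share one wireless channel to a \emph{sink}, over links of unequal quality. The age of information (AoI) of a node measures how old, on average over time, the sink's latest reading from that node is.

Kaul and Yates~\cite{KY} analyzed two ways of sharing the channel. In \emph{scheduled access with feedback} (\emph{SF}), the channel passes from node to node and the sink acknowledges what it decodes. In \emph{slotted ALOHA-like random access} (\emph{ALOHA}), each node tosses its own biased coin in each slot to decide whether to transmit. Their main theorem concerns \emph{symmetric updating}, where all nodes have equal AoI. It shows that the best symmetric \emph{ALOHA} system has about $2e$ times the AoI of \emph{SF}. The error term is explicit, and it vanishes as the network grows if the ratio of the best to the worst decoding probability stays bounded.

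The optimal attempt probabilities are known only through an implicit equation, and most of the proof in~\cite{KY} is spent estimating quantities that depend on its solution. We avoid that equation. One explicit choice of attempt probabilities bounds the optimal AoI from above. For the lower bound, we show that under any choice there is a node that updates rarely.

The paper proceeds as follows. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets out the model. Sections~\ref{sec:sf} and~\ref{sec:aloha} rederive the AoI formulas of~\cite{KY} needed to state the result. In Section~\ref{sec:sym} we reach Theorem~\ref{thm:main}, which contains \cite[Theorem~1]{KY} and tightens both of its bounds. Section~\ref{sec:conc} concludes. The whole proof of the theorem is in Appendix~\ref{app:proof}.

\section{Related Work}
\label{sec:related}
The closest work is~\cite{KY}, from which we take the model, the AoI formulas and the description of symmetric \emph{ALOHA} by one parameter $\beta$. The proof in \cite[Appendix~D]{KY} starts from the first order condition for the optimal value $\beta^*$. It uses this condition to bound $\beta^*$, derives a second order estimate of $\sum_j\beta^*/p_j$, where the $p_j$ are the decoding probabilities, and feeds that estimate into both halves of the theorem. Our proof needs none of these steps. We do keep its device of bounding products by exponentials. The result is quoted in the survey~\cite{survey} and recently in~\cite{Zhu}, but we know of no other proof of the bounds for finite networks with unequal links.

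In~\cite{Talak}, the authors characterize the attempt probabilities that minimize a weighted sum of ages under pairwise interference. Min-max AoI under a capture model is treated in~\cite{Jones}. Access rules that improve on plain \emph{ALOHA} by using ages or backoff are studied in~\cite{Chen,Yavascan,Zhu}.

The constant $e$ goes back to the classical bound $Ge^{-G}\le1/e$ on slotted ALOHA throughput at offered load $G$~\cite{Roberts}, and our lower bound on AoI reduces to this inequality. The throughput region for unequal users is studied in~\cite{Abramson,MM,Post,XWW}. In~\cite{XWW}, the authors use a parametrization equivalent to that by $\beta$ and give explicit inner and outer bounds on the region. In particular, the region is known to contain every nonnegative rate vector with sum at most $1/e$. Our estimate~\eqref{eq:achieve} is a direct verification of this known fact in the case we need.

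\section{Multiaccess Network Model}
\label{sec:model}
There are $M\ge2$ nodes, and time is divided into slots of unit length. A packet fills one slot and carries its sender's state at the start of that slot. If two or more nodes transmit together, all their packets are lost. If node $i$ transmits alone, the sink decodes its packet with probability $p_i$, independently of everything else. We call this an \emph{update} by node $i$. Throughout,
\begin{equation}
0<\pmin\le p_i\le\pmax\le1,\qquad \rho=\frac{\pmax}{\pmin}.
\label{eq:assume}
\end{equation}

The age $\Delta_i(t)$ of node $i$ drops to $1$ at the end of each slot in which the node updates, and otherwise grows at unit rate. Its long-run time average is the AoI $\Delta_i$. In both schemes below, the times between updates by node $i$ are independent copies of a random variable $Z_i$ with finite second moment. As recalled in Appendix~\ref{app:age}, this gives
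\begin{equation}
\Delta_i=1+\frac{\E{Z_i^2}}{2\E{Z_i}}.
\label{eq:age}
\end{equation}

\section{Scheduled Access With Feedback}
\label{sec:sf}
In the symmetric form of \emph{SF}, the nodes are served in cyclic order and each keeps the channel until it updates. The length of a turn of node $j$ is geometric, with mean $1/p_j$ and variance $1/p_j^2-1/p_j$. Define
\begin{equation}
A=\sum_{j=1}^M\frac1{p_j},\qquad R=\frac1A\sum_{j=1}^M\frac1{p_j^2}.
\label{eq:AR}
\end{equation}
An inter-update time consists of one turn of every node, and the turns are independent. Hence $Z_i$ has mean $A$ and variance $AR-A$. By~\eqref{eq:age}, the nodes share the AoI
\begin{equation}
\ageS=\frac{1+A+R}{2}.
\label{eq:SF}
\end{equation}

\section{Slotted ALOHA-Like Random Access}
\label{sec:aloha}
Under \emph{ALOHA}, node $i$ transmits with a fixed probability $\tau_i$, independently across nodes and slots. It therefore updates in a given slot with probability
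\begin{equation}
\gamma_i=p_i\tau_i\prod_{j\ne i}(1-\tau_j).
\label{eq:gammai}
\end{equation}
If $\gamma_i=0$, its AoI is infinite. Otherwise $Z_i$ is geometric with $\E{Z_i}=1/\gamma_i$ and $\E{Z_i^2}=(2-\gamma_i)/\gamma_i^2$, and~\eqref{eq:age} gives $\Delta_i=1/2+1/\gamma_i$.

\section{Symmetric Updating Systems}
\label{sec:sym}
An \emph{ALOHA} system is symmetric when the $\gamma_i$ have a common positive value. By~\eqref{eq:gammai}, this happens exactly when all $\tau_i$ lie in $(0,1)$ and $p_i\tau_i/(1-\tau_i)$ equals the same number $\beta>0$ for all $i$. Then $\tau_i=\beta/(\beta+p_i)$, and the common value $\gamma(\beta)$ satisfies
\begin{equation}
\frac1{\gamma(\beta)}=\frac1\beta\prod_{j=1}^M\Bigl(1+\frac{\beta}{p_j}\Bigr).
\label{eq:gammabeta}
\end{equation}
As in~\cite{KY}, the AoI of optimally tuned symmetric \emph{ALOHA} is
\begin{equation}
\ageA=\frac12+\frac1{\gamma^*},\qquad \gamma^*=\sup_{\beta>0}\gamma(\beta).
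\label{eq:ALOHA}
\end{equation}
We can now compare the two schemes.

\begin{theorem}
\label{thm:main}
Let $M\ge2$, let the decoding probabilities satisfy~\eqref{eq:assume}, and put $\epsilon_M=(1+2\rho)/(M-1)$. Then
\begin{equation}
\frac{2e}{1+\epsilon_M}\le\frac{\ageA}{\ageS}<2e.
\label{eq:main}
\end{equation}
In particular, $L=\ln(\ageA/\ageS)$ satisfies
\begin{equation}
|L-\ln(2e)|\le L_M=\frac{1+2\rho^2}{M-1}+\frac{\rho^2}{(M-1)^2}.
\label{eq:KY}
\end{equation}
\end{theorem}

Inequality~\eqref{eq:KY} is \cite[Theorem~1]{KY}. The bounds~\eqref{eq:main} remove its error term on the upper side and make the error linear in $\rho$ on the lower side.

The idea of the lower bound is to look at the node with the smallest value $x$ of $p_i\tau_i$. Without collisions it would update at rate $x$. By its choice, however, every other node $j$ transmits with probability at least $x/p_j$. So the interference it meets grows in proportion to $x$, which is the tradeoff behind $Ge^{-G}\le1/e$. The details are in Appendix~\ref{app:proof}.

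As an example, take $M=1000$, $\pmin=0.1$ and $\pmax=0.9$. Then~\eqref{eq:KY} places the ratio between $4.61$ and $6.41$, while~\eqref{eq:main} places it between $5.33$ and $5.44$. For these parameters, \cite[Fig.~5]{KY} reports a slope of $5.76$ fitted to simulations. We have not repeated the simulations, but by~\eqref{eq:main} this slope cannot be the ratio of the exact ages~\eqref{eq:ALOHA} and~\eqref{eq:SF} in any network.

\section{Conclusions}
\label{sec:conc}
We proved the Kaul--Yates comparison of \emph{ALOHA} and \emph{SF} under symmetric updating without locating the optimal attempt probabilities. One test value of $\beta$ gives the upper bound, and one node gives the lower bound. For $M\ge2$ nodes with positive decoding probabilities, the best symmetric \emph{ALOHA} system has less than $2e$ times the AoI of \emph{SF}, and the ratio falls short of $2e$ by $O(\rho/M)$.

\appendices
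\section{Derivation of the Age Formula}
\label{app:age}
This is the standard renewal argument, also used in~\cite{KY}. Over an inter-update interval of length $z$, the age rises from $1$ to $1+z$ and so has integral $z+z^2/2$. Let $t_n$ be the time of the $n$th update by node $i$, and let $Q_n=\int_0^{t_n}\Delta_i(t)\,dt$. The initial age is finite, so the strong law of large numbers gives $t_n/n\to\E{Z_i}$ and $Q_n/n\to\E{Z_i}+\E{Z_i^2}/2$ almost surely. For $t_n\le t\le t_{n+1}$, the average age over $(0,t)$ lies between $Q_n/t_{n+1}$ and $Q_{n+1}/t_n$. Both tend to the right side of~\eqref{eq:age}.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}
\begin{IEEEproof}
We begin with the lower bound. Let $a=\max_j1/p_j$ and $B=A-a$, so that $B$ is the sum of the $M-1$ smallest of the numbers $1/p_j$. Given any attempt probabilities, choose $i$ to minimize $p_i\tau_i$ and call the minimum $x$. Then $\tau_j\ge x/p_j$ for every $j$, so $\sum_{j\ne i}\tau_j\ge xB$. Since $1-\tau_j\le e^{-\tau_j}$ and $xB\le e^{xB-1}$,
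\begin{equation}
\gamma_i=x\prod_{j\ne i}(1-\tau_j)\le xe^{-xB}\le\frac1{eB}.
\label{eq:converse}
\end{equation}
In a symmetric system $\gamma_i=\gamma(\beta)$. Thus $\gamma^*\le1/(eB)$ and $\ageA\ge eB$. Also $R\le a$ by~\eqref{eq:AR}, so~\eqref{eq:SF} gives $2\ageS\le B+1+2a$. With $B\ge(M-1)/\pmax$, $a\le1/\pmin$ and $\pmax\le1$, we get
\begin{equation}
\frac{2e\,\ageS}{\ageA}\le1+\frac{1+2a}{B}\le1+\frac{1+2\rho}{M-1}=1+\epsilon_M.
\end{equation}

For the upper bound, take $\beta=1/A$ in~\eqref{eq:gammabeta}. The numbers $1/(Ap_j)$ sum to $1$, so $1+u\le e^u$ gives
\begin{equation}
\frac1{\gamma^*}\le A\prod_{j=1}^M\Bigl(1+\frac1{Ap_j}\Bigr)\le eA.
\label{eq:achieve}
\end{equation}
Hence $\ageA\le1/2+eA<e(1+A+R)=2e\,\ageS$, which completes the proof of~\eqref{eq:main}.

Taking logarithms, $0<\ln(2e)-L\le\ln(1+\epsilon_M)\le\epsilon_M$. Since $\rho\ge1$, we have $\epsilon_M\le L_M$, and~\eqref{eq:KY} follows.
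\end{IEEEproof}

\end{document}
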